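# Projection Weights After a Known Uniform Transformer Form a Complete Class, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting methods estimate a treatment effect by a linear combination of outcomes whose coefficients are chosen without looking at the outcomes. Yu and Wang (2020) observed, for kernel and projection weights, that the best tuning for the density ratio can differ from the best tuning for the effect. We determine what arbitrary weights can achieve. Suppose that the covariate distribution of the controls is known. We show that every weighting rule is matched, up to logarithmic factors, by projection weights on a data-driven set of wavelets. The comparison holds for the error of the weights and for the risk of the effect estimator. It holds simultaneously over all classes of bounded, minimally regular functions that are stable under rearrangement of wavelet coefficients within blocks. For Hölder classes we characterize all jointly attainable rate exponents. In particular, one rule can have the optimal exponent for both tasks if and only if the smoothness of the response is at least half the dimension. For weights of bounded error, the same characterization holds when the control density is unknown and only bounded above and below. Finally, nonnegative weights that are minimax optimal below the root-$n$ regime must lose a polynomial factor in sample balance. The exponent of this loss is exact when the smoothness indices are at most one.

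## 1 Introduction

A common way to remove observed confounding is to reweight the controls so that they resemble the treated units. The weights may come from an estimated propensity score (Hirano et al., 2003), from matching, or from an optimization that balances chosen functions of the covariates (Hainmueller, 2012; Zubizarreta, 2015; Ben-Michael et al., 2021). In each case they are computed before the outcomes are examined, which separates the design of a study from its analysis (Rubin, 2008).

Yu and Wang (2020) asked what such weights should aim at when the underlying functions are not very smooth. Their method, weighting by a uniform transformer (WUNT), maps the control covariates to the uniform distribution. It then weights by a kernel or projection estimate of the transformed treated density. Let the response and this density have smoothness $\alpha$ and $\beta$ in dimension $d$. With a known transformer, WUNT attains the minimax mean squared error
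$$n^{-4(\alpha+\beta)/(d+2(\alpha+\beta))}+n^{-1},$$
which also appears in Robins et al. (2008, 2009). For a rough response, the required tuning makes the weights a poor estimate of the density ratio. It also depends on $\alpha$ and $\beta$. Yu and Wang argued from this that balancing and effect estimation can call for different weights.

Their calculation concerns two families of estimators. It leaves open whether the conflict belongs to weighting itself, and whether other weights could tune themselves. Related results on undersmoothing also treat specified smoothers (Goldstein and Messer, 1992; Newey and Robins, 2018; McClean et al., 2024). The closest is McGrath and Mukherjee (2022), who prove that tuning for prediction can be suboptimal for functionals estimated with wavelet projections. Bickel and Ritov (2003) ask when one rate-optimal curve estimate can be plugged efficiently into many linear functionals, and show that the family cannot be too large. Kallus (2020) and Armstrong and Kolesár (2021) optimize over all weights, but conditionally on the covariates, where the smoothness of the density ratio gives no benefit.

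This paper treats all weighting rules, including nonlinear, randomized and signed ones. Our main result is a complete class theorem. If the transformer is known, then any rule is matched by projection weights that keep all wavelets up to a data-driven resolution, together with those whose empirical coefficients are large. Up to logarithmic factors, these weights are as good for the density ratio and as good for the effect. One choice of weights works simultaneously for bounded Hölder, Sobolev, Besov, anisotropic, additive and sparse classes, under a mild tail condition. So the only choice in the design of weights that affects polynomial rates is a single resolution.

For Hölder classes we then find every attainable pair of exponents, as functions of $(\alpha,\beta)$. Three consequences follow, all at the level of exponents.

- Weights that are optimal for the density ratio can be optimal for the effect if and only if $\alpha\ge d/2$.
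- When $\alpha+\beta<d/2$, no weights adapt to $\alpha$.
- In that regime, for fixed $\alpha$, weights can adapt over an interval of values of $\beta$ if and only if $\beta\le\alpha$ throughout the interval.

The part of the characterization with bounded weight error needs neither knowledge nor smoothness of the control density, provided that it is bounded above and below.

We also consider balance in its literal sense, as a distance between the weighted controls and the treated sample. For nonnegative weights, any risk exponent better than $2(\alpha+\beta)/d$ in the regime $\alpha+\beta<d/2$ forces polynomially worse balance. For smoothness indices at most one we find the exact trade-off, and show that signed weights avoid it.

The proofs build on several known ideas. Lower bounds on bias under a variance constraint appear in Low (1995) and Derumigny and Schmidt-Hieber (2023). Comparing mixtures through their moments follows Lepski et al. (1999) and Cai and Low (2011). Thresholding follows Donoho et al. (1996), and the detection boundary is that of Ingster (1987). Benchmarks defined by relabeling an instance are used by Orlitsky and Suresh (2015) and Valiant and Valiant (2016). The new step is to form a confidence set for the moments of the small wavelet coefficients, and to read the resolution from the competing rule's own error on that set.

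Section 2 gives the setting, and Section 3 constructs the weights. Section 4 states the results, and Section 5 concludes. All proofs are in the Supplement.

## 2 Problem Setting and Weighting Methods

### 2.1 Problem Setting and Notations

We condition on the treatment indicators and take $n$ units in each group. The covariates have density $f_C$ among controls and $f_T$ among treated units. A control outcome has conditional mean $\mu_C(X)$ and conditional variance at most $\sigma^2$, where $\sigma>0$. Under strong ignorability, the average effect on the treated is the mean treated outcome minus
$$\mu_{CT}=\int\mu_Cf_T.$$
The first term is estimated by a sample mean, so we study $\mu_{CT}$.

Except in the last part of Theorem 2, $f_C$ is known. Let $\Phi$ be its Rosenblatt transformer. The transformed control covariates $U_1,\dots,U_n$ are uniform on $[0,1]^d$. The transformed treated covariates $T_1,\dots,T_n$ have a density $g$, which is also the density ratio. With $\mu=\mu_C\circ\Phi^{-1}$ we have $\mu_{CT}=\int\mu g$.

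Write $\ell=\lceil\log n\rceil$. The norm $\|\cdot\|$ is that of $L^2[0,1]^d$. The symbols $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ refer to averages over the controls. The Hölder norm $\|\cdot\|_{\mathcal H^\alpha}$ uses derivatives up to order $\lceil\alpha\rceil-1$, and $\mathcal H^\alpha$ is its ball of a fixed radius $M>1$. Constants $c,C$ may change from line to line. They do not depend on $n$ or on the rule. All statements are for sufficiently large $n$.

### 2.2 Weighting Methods

A *weighting rule* is a vector $W=(W_1,\dots,W_n)$ that is a measurable function of the covariates of both groups and of an independent random seed. It estimates $\mu_{CT}$ by $n^{-1}\sum_iW_iY_i$. This includes propensity weighting, matching and direct balancing. It also includes regression and augmented estimators built from linear smoothers that are tuned without outcomes.

We judge a rule by its *weight error* and its *risk*:
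$$
V(W;g)=\mathbb E\|W-g\|_n^2,\qquad
R(W;\mu,g)=\mathbb E\Big(\langle W,\mu\rangle_n-\int\mu g\Big)^2+\frac{\sigma^2}{n}\mathbb E\|W\|_n^2 .
$$
The risk is the mean squared error under the least favorable noise. For bounded $g$, its last term gives
$$V(W;g)/n\le C\{R(W;\mu,g)+1/n\}.\tag{1}$$

### 2.3 A Warm-Up Example

Let $W_i=\hat g(U_i)$, where $\hat g$ is a projection estimator on $L$ isotropic basis functions. For $\mu\in\mathcal H^\alpha$ and $g\in\mathcal H^\beta$, the usual bounds are
$$V\lesssim L^{-2\beta/d}+L/n,\qquad R\lesssim L^{-2(\alpha+\beta)/d}+L/n^2+1/n .$$
Each basis function removes some bias and costs about $1/n$ in weight error.

Another rule might try to do better in two ways. It could use a nonlinear operation to remove the same bias at lower cost. It could also test whether $g$ is rough, and pay only when it is. We will see that the first strategy gains nothing beyond thresholding. The second does gain, and a rule can use many different tests. The construction below reproduces the benefit of all of them.

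## 3 Matching an Arbitrary Rule by Projection Weights

### 3.1 Blocks and Stable Classes

Let $\{\psi_\lambda\}$ be an orthonormal basis of $L^2[0,1]^d$ with $\psi_0=1$. The other indices are partitioned into finite *blocks* $B$. For a constant $C_0\ge1$ we assume the following.

- The functions in a block have disjoint supports, each of volume at most $C_0/|B|$.
- They satisfy $\|\psi_\lambda\|_\infty\le C_0|B|^{1/2}$.
- For every $L\ge1$, at most $C_0\log^d(2L)$ blocks have size at most $L$.

To obtain such a basis, start from sufficiently regular wavelets on the interval (Cohen et al., 1993). Choose a basis of the coarsest space that contains the constant, and make its elements singleton blocks. Split each wavelet level by residue classes of the location index, so that supports are disjoint. Then take all $d$-fold tensor products. We use this basis whenever smoothness classes are mentioned. A block is *isotropic* if its $d$ levels agree.

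Write $h_\lambda=\int h\psi_\lambda$ and $h_B=(h_\lambda)_{\lambda\in B}$. For fixed $M_0\ge1$ and $\delta>0$, we consider pairs $(\mu,g)$ with
$$\|\mu\|_\infty\le M_0,\qquad \|g\|_\infty\le M_0,\qquad \sum_{|B|>L}\sum_{\lambda\in B}g_\lambda^2\le M_0L^{-\delta}\quad(L\ge1).\tag{2}$$
Any positive Hölder smoothness gives the last condition for suitable constants. The coefficients of $\mu$ and $g$ in $B$ are bounded by $C_1|B|^{-1/2}$, where $C_1=M_0C_0^{1/2}$.

For $x,y\in\mathbb R^B$, write $x\preceq y$ if there is a permutation $\pi$ of $B$ with $|x_\lambda|\le|y_{\pi(\lambda)}|$ for all $\lambda$. Put
$$\Psi x=\ell^{-1}\sum_{\lambda\in B}x_\lambda\psi_\lambda .$$
If $\|x\|_\infty\le C_1|B|^{-1/2}$, then $1+\Psi x$ is a density with values in $[1/2,3/2]$. For a given rule $W$, define
$$V_B(y)=\sup_{x\preceq y}V(W;1+\Psi x),\qquad R_B(a,y)=\sup_{x'\preceq a,\ x\preceq y}R(W;\Psi x',1+\Psi x).$$

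A class $\mathcal M$ of responses is *stable* if, for some $c>0$, it contains $c\sum_{\lambda\in B}x_\lambda\psi_\lambda$ whenever $B$ is a block and $x\preceq\mu_B$ for some $\mu\in\mathcal M$. A class $\mathcal G$ of densities is stable if the same holds with $1+c\sum x_\lambda\psi_\lambda$.

By the Jackson and Bernstein inequalities, balls of Hölder, Sobolev and Besov spaces with integrability index $1\le p\le\infty$ are stable. The smoothness may be isotropic, anisotropic or mixed, and is taken below the regularity of the wavelets. For densities, the radius should exceed the norm of the constant function. Stability is preserved by imposing additivity, a bound on the order of interactions, or a bound on the number of nonzero coefficients.

### 3.2 The Construction

Let $A=\max(3,1/\delta)$. Call $z\in\mathbb R^B$ *small* if
$$\|z\|_\infty\le\min\{2\ell^2n^{-1/2},\ C_1|B|^{-1/2}\},$$
and write $p_r(z)=\sum_{\lambda\in B}(\sqrt n\,z_\lambda)^r$.

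**Algorithm 1 (projection weights matched to a rule $W$).** Split the treated sample into three parts of nearly equal size.

1. Let $S$ contain the indices, in blocks of size at most $n$, whose empirical coefficient in the first part exceeds $\ell^2n^{-1/2}$ in absolute value.

2. Split the second part into $\ell^2$ groups, each with $\ell$ folds of size $\asymp n/\ell^3$. Within a group, let $\hat g^{(i)}_\lambda$ be the empirical coefficient in fold $i$. For $|B|\le n^A$ and even $2\le r\le\ell$, let $\hat p_{B,r}$ be the median over groups of
$$\sum_{\lambda\in B\setminus S}\ \prod_{i=1}^r\big(\sqrt n\,\hat g^{(i)}_\lambda\big).\tag{3}$$

3. Call such a block *dispensable* if some small $z\in\mathbb R^B$ satisfies
$$V_B(z)\le\frac{|B|}{n\ell}\qquad\text{and}\qquad |p_r(z)-\hat p_{B,r}|<\ell^{3r}|B|^{1/2}\ \text{ for all even }2\le r\le\ell .$$
Let $\hat L$ be the largest size, up to $n^A$, of a block that is not dispensable. Set $\hat L=0$ if there is none.

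4. Let $\hat S$ consist of $0$, the set $S$, and all blocks of size at most $\hat L$. With empirical coefficients $\hat g_\lambda$ from the third part, return
$$\hat W_i=\sum_{\lambda\in\hat S}\hat g_\lambda\psi_\lambda(U_i).$$

The condition in Step 3 defines an open set of values of $(\hat p_{B,r})_r$, so $\hat W$ is measurable. It is the projection form of WUNT with a selected basis. The rule $W$ enters only through the number $\hat L$.

## 4 Theoretical Properties

We first compare $\hat W$ with $W$.

**Theorem 1.** *Suppose that $f_C$ is known. Let $W$ be any weighting rule, and let $\hat W$ be given by Algorithm 1. For every $(\mu,g)$ satisfying (2),*
$$V(\hat W;g)\le\ell^C\Big\{\sup_BV_B(g_B)+\frac1n\Big\},\qquad R(\hat W;\mu,g)\le\ell^C\Big\{\sup_BR_B(\mu_B,g_B)+\frac1n\Big\}.$$
*Consequently, for every pair of stable classes $\mathcal M,\mathcal G$ satisfying (2), and for $n$ large enough in terms of their stability constants,*
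$$\sup_{\mathcal G}V(\hat W;g)\le\ell^C\Big\{\sup_{\mathcal G}V(W;g)+\frac1n\Big\},\qquad \sup_{\mathcal M\times\mathcal G}R(\hat W;\mu,g)\le\ell^C\Big\{\sup_{\mathcal M\times\mathcal G}R(W;\mu,g)+\frac1n\Big\}.$$

The weights $\hat W$ do not depend on $\mathcal M$ or $\mathcal G$. They therefore inherit, up to logarithms, whatever adaptivity $W$ has across these classes.

The proof also gives the frontier between the two criteria. Define
$$e_n=\sup_{\mathcal G}\sum_\lambda\min(g_\lambda^2,n^{-1}),\qquad b_n(L)=\sup_{\mathcal M\times\mathcal G}\sum_{|B|>L}\sum_{\lambda\in B}|\mu_\lambda|\min(|g_\lambda|,n^{-1/2}).$$

**Corollary 1.** *In the setting of Theorem 1, let $V$ and $R$ denote the worst-case weight error and risk over stable classes satisfying (2), and let $L\ge1$. Every rule has $e_n\le\ell^C(V+1/n)$. Every rule with $V\le L/(n\ell)$ has $b_n(L)^2\le\ell^C(R+1/n)$. Conversely, some rule has*
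$$V\le\ell^C(e_n+L/n),\qquad R\le\ell^C\{b_n(L)^2+L/n^2+1/n\}.$$

If the sums $\sum_\lambda|\mu_\lambda|$ are bounded over $\mathcal M$, then $b_n(L)=O(n^{-1/2})$. In that case the two criteria do not conflict, whatever the class $\mathcal G$.

We next turn to Hölder classes. Fix $\alpha_+>0$ and an interval $I=[\beta_-,\beta_+]\subset(0,\infty)$, which may be a single point. A pair of functions $(v,\rho)$ is *attainable* if one sequence of rules satisfies
$$\sup_{g\in\mathcal H^\beta}V\le n^{-v(\beta)+o(1)},\qquad \sup_{\mu\in\mathcal H^\alpha,\ g\in\mathcal H^\beta}R\le n^{-\rho(\alpha,\beta)+o(1)}$$
for every $\alpha\in(0,\alpha_+]$ and $\beta\in I$. A *profile* is a nonincreasing function $\kappa:I\to(0,2]$ with
$$\frac d{d+2\beta}\le\kappa(\beta)\le\max\Big\{\kappa(\beta_+),\ \frac{2d}{d+4\beta}\Big\}.\tag{4}$$

**Theorem 2.** *With $f_C$ known, $(v,\rho)$ is attainable if and only if there is a profile $\kappa$ such that, for all $\alpha$ and $\beta$,*
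$$v(\beta)\le1-\kappa(\beta),\qquad \rho(\alpha,\beta)\le\min\Big\{1,\ 2-\kappa(\beta),\ \inf_{\beta\le\beta'\le\beta_+}\frac{2(\alpha+\beta')\kappa(\beta')}d\Big\}.\tag{5}$$
*For pairs with $v\ge0$, the same characterization holds when $f_C$ is unknown and ranges over all densities on $[0,1]^d$ with values in $[1/M,M]$. In that model no transformation is applied, and the Hölder conditions are on $\mu=\mu_C$ and $g=f_T/f_C$.*

One can read $n^{\kappa(\beta)}$ as the number of basis functions that a rule effectively uses at smoothness $\beta$. The lower limit in (4) is the resolution needed to estimate $g$. The upper limit says that a rule can raise its resolution in response to the data only where roughness is detectable.

Write $s=\alpha+\beta$, and let $\rho^*(\alpha,\beta)=\min\{1,4s/(d+2s)\}$ be the minimax exponent.

**Corollary 2.** *Fix $\alpha,\beta>0$, and let $f_C$ be known.*

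1. *Among rules with the optimal weight exponent $v=2\beta/(d+2\beta)$, the best risk exponent is $\min\{1,2s/(d+2\beta)\}$. It equals $\rho^*$ if and only if $\alpha\ge d/2$.*
2. *If $\alpha<d/2\le s$, the best weight exponent compatible with $\rho=1$ is $1-d/(2s)$.*
3. *If $s<d/2$, the best weight exponent compatible with $\rho=\rho^*$ is $-(d-2s)/(d+2s)$.*

So the conflict found by Yu and Wang holds for every weighting method. In the third case, the worst-case error of minimax weights diverges.

**Corollary 3.** *Let $f_C$ be known.*

1. *Suppose that a rule attains $\rho^*(\alpha,\beta)$, where $s<d/2$. Its risk exponent at $(\alpha',\beta)$ is then at most $\rho^*(\alpha,\beta)$ for every $\alpha'>\alpha$. If also $\beta>\alpha$, the same bound holds at $(\alpha',\beta')$ for all $\alpha'\ge\alpha$ and $\beta'\ge\beta$.*
2. *Fix $\alpha$ and $\beta_-<\beta_+$ with $\alpha+\beta_+\le d/2$. Some rule attains $\rho^*(\alpha,\beta)$ for all $\beta\in I$ if and only if $\beta_+\le\alpha$.*

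Estimators that use the outcomes for tuning can adapt at logarithmic cost in closely related problems (Liu et al., 2021). Corollary 3 shows that keeping the outcomes out of the design can cost a power of $n$.

Finally, define the sample imbalance of a rule by
$$D_t(W;g)=\mathbb E\sup_{\|h\|_{\mathcal H^t}\le1}\Big|\frac1n\sum_iW_ih(U_i)-\frac1n\sum_ih(T_i)\Big| .$$
Call a rule *nonnegative* if $W_i\ge0$ and $\sum_iW_i=n$. For such rules, $D_1$ is equivalent to the expected Wasserstein distance between the two groups.

**Theorem 3.** *Let $f_C$ be known, $s<d/2$, $0<t<d/2$ and $1\le\kappa\le2d/(d+2s)$. Suprema are over $\mu\in\mathcal H^\alpha$ and $g\in\mathcal H^\beta$.*

1. *Every rule has $\sup D_t\ge cn^{-t/d}$.*
2. *Every sequence of nonnegative rules with $\sup R\le n^{-2s\kappa/d+o(1)}$ has*
$$\sup D_t\ge n^{-(2-\kappa)t/d-o(1)}.$$
3. *If $\alpha,\beta,t\le1$, a nonnegative rule attains both exponents in part 2. A signed rule attains the same risk exponent with $\sup D_t\le n^{-t/d+o(1)}$.*

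Part 1 is a familiar bound (compare Armstrong and Kolesár, 2021), included as the benchmark. The proof of part 2 shows why balance is lost. To be this accurate, a rule must place a substantial share of its weight on the few controls that have an unusually close treated neighbor.

## 5 Concluding Remarks

With a known transformer, projection weights with thresholding achieve everything that outcome-free weighting can achieve for weight error and risk on stable classes, up to logarithms. The undersmoothing in WUNT is therefore necessary, and so is much of its dependence on the smoothness indices.

The results have some limits. Algorithm 1 proves existence, and we make no claim about its running time. The rules in Theorems 2 and 3 are explicit. The logarithmic factors are not optimized. For an unknown control density we treat only isotropic Hölder classes and weight exponents $v\ge0$. Rough designs slow the rates in related problems (Aronow and Lopatto, 2026; Hou and Li, 2026), so the remaining exponents should not be expected to carry over. Theorem 3 is shown to be sharp only for indices at most one.

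## Supplement: Proofs

### S1 Two Lower Bounds

In this section $W$ is an arbitrary rule and $B$ is a block of size $k$.

**Lemma 1.** *If $\|y\|_\infty\le C_1k^{-1/2}$, then $\sum_{\lambda\in B}\min(y_\lambda^2,1/n)\le2\ell^2V_B(y)$.*

*Proof.* Take $g=1+\Psi x$, where $x_\lambda=\epsilon_\lambda\min(|y_\lambda|,n^{-1/2})$ and the $\epsilon_\lambda$ are independent fair signs. Flipping one sign changes the law of the treated sample $T$ by at most $C\ell^{-2}$ in squared Hellinger distance. Hence $\mathbb E\operatorname{Var}(\epsilon_\lambda\mid T)\ge1/2$.

The controls and the seed are independent of $(\epsilon,T)$. Therefore
$$\mathbb E(W_i-g(U_i))^2\ge\mathbb E\int\operatorname{Var}(g(u)\mid T)\,du=\ell^{-2}\sum_\lambda x_\lambda^2\,\mathbb E\operatorname{Var}(\epsilon_\lambda\mid T).$$
Averaging over $i$ gives the claim. ∎

The next lemma is the main step. If a rule has small weight error on the rearrangements of $z$, it cannot remove the bias caused by any $y$ with similar moments.

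**Lemma 2.** *Let $k\le n^A$ and $\|a\|_\infty\le C_1k^{-1/2}$. Let $y,z$ be small, and suppose that*
$$V_B(z)\le\frac k{n\ell},\qquad |p_r(y)-p_r(z)|\le2\ell^{3r}\sqrt k\ \text{ for all even }2\le r\le\ell.\tag{6}$$
*Then*
$$\sum_{\lambda\in B}|a_\lambda y_\lambda|\le C\ell^6\{R_B(a,y)+1/n\}^{1/2}.$$

*Proof.* Write $\bar R=R_B(a,y)+1/n$. All $O_P$ and $o_P$ terms below are uniform over $W,B,a,y,z$. The moment bound in (6) also holds for $r>\ell$. Indeed, both power sums are at most $k(2\ell^2)^r$, and $\sqrt k\le(\ell/2)^\ell$.

*Step 1: two priors.* Draw pairs $(\xi_\lambda,\eta_\lambda)$ independently for $\lambda\in B$. With probability $1-1/\ell$ the pair is $(0,0)$. Otherwise draw a uniform index $J\in B$ and a fair sign $\epsilon$, and set
$$(\xi_\lambda,\eta_\lambda)=\epsilon\,(|a_J|/\ell,\ |y_J|/\ell^4).$$
Let $\mu=\sum\xi_\lambda\psi_\lambda$ and $g=1+\sum\eta_\lambda\psi_\lambda$. Let $P$ be the joint law of parameters and data. Define $Q$ in the same way with $z$ in place of $y$.

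The number of draws $J$ among the $i$ largest entries of $|y|$ is binomial with mean $i/\ell$. It exceeds $i$ with probability at most $(e/\ell)^i$. If this happens for no $i$, then $\ell\eta\preceq y$. The same argument applies to $a$ and $z$. Thus, with probability $1-o(1)$,
$$\ell\xi\preceq a\ \text{ and }\ \ell\eta\preceq y\quad\text{under }P,\qquad\qquad \ell\eta\preceq z\quad\text{under }Q.\tag{7}$$

Generate the treated data from a Poisson process $N$ with intensity $2ng$, by choosing $n$ of its points in random order. If it has fewer than $n$ points, set $W\equiv1$. This event has probability $o(1)$ and is independent of the parameters. Off it, the data have their original law.

*Step 2: the two data laws are close.* The restrictions of $N$ to the supports of the $\psi_\lambda$ are independent. Outside these supports, its law does not depend on the parameters. On one support, the likelihood ratio against $g=1$ is
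$$\Lambda_\eta=\prod_{u\in N}(1+\eta\psi_\lambda(u)).$$
Under $g=1$ we have $\mathbb E_1\Lambda_\eta\Lambda_{\eta'}=e^{2n\eta\eta'}$. So for a finitely supported signed measure $\nu$,
$$\mathbb E_1\Big(\int\Lambda_\eta\,d\nu\Big)^2=\sum_{r\ge0}\frac{(2n)^r}{r!}\Big(\int\eta^r\,d\nu\Big)^2.\tag{8}$$

Both priors have an atom at zero of mass at least $1/2$. Their mixture likelihood ratios on one support are therefore at least $1/2$. Odd moments vanish, so by (6) and (8) the chi-square divergence on one support is at most
$$2\sum_{r\ge2}\frac{2^r}{r!}\Big(\frac{2\ell^{-r}}{\sqrt k}\Big)^2\le\frac C{\ell^4k}.$$
Taking the product over the $k$ supports shows that the data laws under $P$ and $Q$ are within $o(1)$ in total variation.

Under $Q$, (6), (7) and Markov's inequality give $\|W-g\|_n^2=o_P(k/n)$. Also $\mathbb E\|g-1\|_n^2\le4k/(n\ell^4)$. Hence
$$\|W-1\|_n^2=o_P(k/n).\tag{9}$$
The left side depends only on the data and the seed, so (9) holds under $P$ as well. From now on we work under $P$.

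*Step 3: what small risk implies.* Put
$$b=\mathbb E\int\mu g=\ell^{-6}\sum_\lambda|a_\lambda y_\lambda|.$$
We have $|\xi_\lambda|\le C_1/(\ell\sqrt k)$ and $|\eta_\lambda|\le n^{-1/2}$. So $\int\mu g=\sum\xi_\lambda\eta_\lambda$ has variance at most $C/n$. By (7) and the two terms of the risk,
$$\langle W,\mu\rangle_n=b+O_P(\bar R^{1/2}),\qquad \|W-1\|_n^2=O_P(n\bar R).\tag{10}$$

*Step 4: small weights cannot reach $b$.* Let $\bar\xi_\lambda=\mathbb E(\xi_\lambda\mid N)$ and $\bar\mu=\sum\bar\xi_\lambda\psi_\lambda$. Decompose
$$\langle W,\mu\rangle_n=\langle1,\mu\rangle_n+\langle W-1,\bar\mu\rangle_n+\langle W-1,\mu-\bar\mu\rangle_n .$$
The first term is $O_P(n^{-1/2})$, because $\mu$ is bounded and has integral zero.

For the second term, note that $\mathbb E\xi_\lambda=0$ and $\mathbb E|\xi_\lambda\eta_\lambda|=b/k$. Bayes' formula, the lower bound $1/2$ on the mixture likelihood ratio, and (8) give
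$$\mathbb E\bar\xi_\lambda^2\le2\sum_{r\ge1}\frac{(2n)^r}{r!}(\mathbb E\xi_\lambda\eta_\lambda^r)^2\le\frac{Cnb^2}{k^2}.$$
The controls are independent of $N$, so $\mathbb E\|\bar\mu\|_n^2\le Cnb^2/k$. By (9) and the Cauchy–Schwarz inequality, the second term is $b\cdot o_P(1)$.

Given $N$, the controls and the seed, the $\xi_\lambda$ are independent with means $\bar\xi_\lambda$. The third term is thus conditionally centered. Since the supports are disjoint, its conditional variance is at most
$$\frac C{\ell^2k}\sum_\lambda\langle W-1,\psi_\lambda\rangle_n^2\le\frac C{\ell^2k}\|W-1\|_n^2\max_\lambda\|\psi_\lambda\|_n^2 .$$
A binomial tail bound and $k\le n^A$ show that, with probability $1-o(1)$, no support contains more than $\ell^2(1+n/k)$ controls. On that event $\max_\lambda\|\psi_\lambda\|_n^2\le C\ell^2(1+k/n)$. The conditional variance is then at most
$$C(k^{-1}+n^{-1})\|W-1\|_n^2=O_P(\bar R),$$
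by (9) and (10).

Comparing with (10) gives $b=b\cdot o_P(1)+O_P(\bar R^{1/2})$. Since $b$ is deterministic, $b\le C\bar R^{1/2}$. ∎

### S2 Proofs of Theorem 1 and Corollary 1

Write $V^*=\sup_BV_B(g_B)$ and $R^*=\sup_BR_B(\mu_B,g_B)$.

*The good event.* Bernstein's inequality and a union bound show that, outside an event of probability $e^{-c\ell^2}$, every empirical coefficient in Step 1 is within $\ell^2n^{-1/2}/2$ of its mean. Blocks larger than $n$ have coefficients at most $C_1n^{-1/2}$. So on this event
$$|g_\lambda|\ge n^{-1/2}\quad(\lambda\in S),\qquad |g_\lambda|\le2\ell^2n^{-1/2}\quad(\lambda\notin S,\ \lambda\ne0).\tag{11}$$
In particular, $y^B=(g_\lambda1\{\lambda\notin S\})_{\lambda\in B}$ is small, and $y^B\preceq g_B$.

Condition on a first part for which (11) holds. The statistic (3) has mean $p_r(y^B)$. Each factor has second moment at most $4\ell^4+C\ell^3\le5\ell^4$. For distinct $\lambda,\lambda'\in B$ and a fold of size $m$, disjointness gives
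$$\mathbb E\,\hat g^{(i)}_\lambda\hat g^{(i)}_{\lambda'}=(1-1/m)g_\lambda g_{\lambda'}.$$
As $r$ is even, distinct summands of (3) have nonpositive covariance. The variance of (3) is therefore at most $|B|(5\ell^4)^r$. Apply Chebyshev's inequality within groups and Hoeffding's inequality to the median. Outside a further event of probability $e^{-c\ell^2}$,
$$|\hat p_{B,r}-p_r(y^B)|<\ell^{3r}|B|^{1/2}\tag{12}$$
for all $B$ and $r$ in Step 2. Call the event on which (11) and (12) hold *good*.

*Conditional error bounds.* Given $\hat S$, let $\hat g=\sum_{\lambda\in\hat S}\hat g_\lambda\psi_\lambda$. Since $g$ and $\mu$ are bounded, we have $\mathbb E\|\hat g-\mathbb E\hat g\|^2\le C|\hat S|/n$ and $\operatorname{Var}\int\mu\hat g\le C/n$. Sampling the controls and their outcomes adds at most $C\,\mathbb E\|\hat g\|^2/n$ to the risk. Thus, conditionally on $\hat S$,
$$V(\hat W)\le\sum_{\lambda\notin\hat S}g_\lambda^2+\frac{C|\hat S|}n,\qquad R(\hat W)\le\Big(\sum_{\lambda\notin\hat S}|\mu_\lambda g_\lambda|\Big)^2+\frac Cn+\frac{C|\hat S|}{n^2}.\tag{13}$$
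Both bounds are at most polynomial in $n$, so the complement of the good event contributes $o(1/n)$. By (2), blocks larger than $n^A$ contribute $O(1/n)$ to the first sum and $O(n^{-1/2})$ to the second. There are at most $C\ell^d$ other blocks.

*Weight error.* Work on the good event. If $B$ is not dispensable, the choice $z=y^B$ fails in Step 3. By (12), it can fail only because $V_B(y^B)>|B|/(n\ell)$. Hence $\hat L\le n\ell V^*$.

Lemma 1 gives
$$\sum_{|B|\le n^A}\sum_{\lambda\in B}\min(g_\lambda^2,1/n)\le\ell^CV^*.$$
By (11), the left side bounds $|S|/n$. Up to a factor $4\ell^4$, it also bounds the sum of the omitted $g_\lambda^2$ in these blocks. Therefore $|\hat S|\le\ell^C(nV^*+1)$, and (13) gives the first claim.

*Risk.* Every block with $\hat L<|B|\le n^A$ is dispensable. By (12), its witness $z$ satisfies (6) with $y=y^B$. Lemma 2 with $a=\mu_B$ gives
$$\sum_{\lambda\in B\setminus S}|\mu_\lambda g_\lambda|\le C\ell^6(R^*+1/n)^{1/2}.$$
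By (1), $|\hat S|/n^2\le\ell^C(R^*+1/n)$. Summing over blocks in (13) proves the second claim.

Once $1/\ell$ is below the stability constants, all functions used in $V^*$ and $R^*$ belong to $\mathcal M$ and $\mathcal G$. This proves Theorem 1. ∎

For Corollary 1, the first assertion follows from Lemma 1 and (2). For the second, apply Lemma 2 to each block with $L<|B|\le n^A$, taking $a=\mu_B$ and $y_\lambda=z_\lambda=\min(|g_\lambda|,n^{-1/2})$. For the converse, run Algorithm 1 with $\hat L$ replaced by $\min(L,n^A)$, and use (11), (13) and $e_n\le C$. ∎

### S3 Proof of Theorem 2

**Necessity.** Let a sequence of rules attain $(v,\rho)$. For an isotropic block of size $k$, let $y^\beta$ be the vector with all entries equal to $k^{-\beta/d-1/2}$. If $x\preceq y^\beta$, then $\|\Psi x\|_{\mathcal H^\beta}\le C/\ell$. So these perturbations stay in the Hölder balls. Define
$$\kappa_0(\beta)=1+\limsup_n\frac{\log\sup_BV_B(y^\beta)}{\log n},$$
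where the supremum is over isotropic blocks. This function is nonincreasing, and $v\le1-\kappa_0$. Lemma 1 with $k\asymp n^{d/(d+2\beta)}$ gives $\kappa_0(\beta)\ge d/(d+2\beta)$. Consequently
$$\kappa(\beta)=\min\Big[2,\ \kappa_0(\beta),\ \max\Big\{\kappa_0(\beta_+),\frac{2d}{d+4\beta}\Big\}\Big]$$
is a profile, and $v\le1-\kappa$.

The submodel with $g=1$, constant $\mu$ and Gaussian noise gives $\sup R\ge c/n$. Together with (1), this yields $\rho\le\min\{1,2-\kappa(\beta)\}$. If $\kappa(\beta)=2$, nothing more is needed.

Otherwise, fix $\beta'\in[\beta,\beta_+]$ and $\theta\in(\kappa(\beta'),3)$. Take an isotropic block with $k\asymp n^\theta$, and put $a=y^\alpha$ and $y=y^{\beta'}$. Since $\theta>d/(d+2\beta')$, we have $\|y\|_\infty\le n^{-1/2}$. One of two cases occurs.

- If $\theta>\kappa_0(\beta')$, then (6) holds with $z=y$.
- Otherwise $\theta>\kappa_0(\beta_+)$ and $\theta>2d/(d+4\beta')$. The first inequality gives $V_B(0)\le k/(n\ell)$. The second gives $p_r(y)\le p_2(y)=nk^{-2\beta'/d}\le\sqrt k$. So (6) holds with $z=0$.

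In both cases, Lemma 2 gives $k^{-2(\alpha+\beta')/d}\le\ell^C\sup R$, where the supremum is over $\mathcal H^\alpha\times\mathcal H^\beta$. Letting $\theta$ decrease to $\kappa(\beta')$ proves (5). The model with unknown $f_C$ contains the uniform density, so necessity holds there too.

**Sufficiency.** We treat the two models together. Let $f$ be the density of the control covariates, so that $f=1$ in the known case. In the unknown case, $v\ge0$ implies $\kappa\le1$. Split the controls into halves. Each half is weighted by a function built from the other half and the treated sample. By convexity, it suffices to bound the errors for one half.

Let $\mathcal P_j$ be the piecewise polynomials of degree at most $\lceil\max(\alpha_+,\beta_+)\rceil$ on the $k_j=2^{jd}$ dyadic cubes. Let $P_j$ and $\Pi_j$ be the projections on $\mathcal P_j$ in $L^2(du)$ and $L^2(f\,du)$. Put $\tau_j=\|\Pi_jg-\Pi_{j-1}g\|$. Taylor approximation and orthogonality give, uniformly over $\beta\in I$,
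$$\tau_j\le C_2k_j^{-\beta/d},\qquad \Big|\int\mu(g-\Pi_Jg)f\Big|\le C\sum_{j>J}k_j^{-\alpha/d}\tau_j .\tag{14}$$
Call level $j$ *available* if $k_j\le n^2$ in the known case, or if $k_j\le n/\ell^5$ in the unknown case. We use $O(\ell^4)$ folds of size $m\asymp n/\ell^4$.

*Step 1: estimating $\Pi_jg$.* For each available $j$ we construct $\hat g_j\in\mathcal P_j$ with
$$\|\mathbb E\hat g_j-\Pi_jg\|\le Ce^{-c\ell^2},\qquad \operatorname{Var}\int h\hat g_j\le C\|h\|^2/m\quad\text{for all }h.\tag{15}$$
In the known case, the projection density estimator from one fold has these properties.

In the unknown case we use a stochastic Richardson iteration. It plays the role of the higher-order expansion of the inverse Gram matrix in Liu et al. (2017). Start from $\hat g=0$ and repeat
$$\hat g\leftarrow\hat g+M^{-1}P_j(\mathbb P_T-\hat g\,\mathbb P_C)$$
$\ell^2$ times. Here $\mathbb P_T$ and $\mathbb P_C$ are the empirical measures of fresh folds, and $P_j$ acts on measures through its kernel.

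The mean follows $\bar g\leftarrow\bar g+M^{-1}P_j\{(g-\bar g)f\}$, whose fixed point is $\Pi_jg$. The linear part acts separately on each cube. It is symmetric on $\mathcal P_j$, with spectrum in $[0,q]$, where $q=1-M^{-2}$. This proves the first bound in (15). By equivalence of norms for polynomials on a cube, it also shows that the mean stays uniformly bounded.

Let $\Sigma$ be the operator norm of the current covariance. Then $\sup_u\mathbb E\hat g(u)^2\le C(1+k_j\Sigma)$. The noise in each update is conditionally centered, so
$$\Sigma_{\rm new}\le q^2\Sigma+C(1+k_j\Sigma)/m\le q\Sigma+C/m,$$
because $k_j/m\to0$. This proves the second bound.

*Step 2: testing the levels.* For $j\ge1$, take the inner product of two independent copies of $\hat g_j-\hat g_{j-1}$. By (15), it has mean $\tau_j^2+O(e^{-c\ell^2})$ and variance at most $C(k_j/m^2+\tau_j^2/m)$. Let $Z_j$ be the median of $\ell^2$ independent repetitions. Outside an event of probability $e^{-c\ell^2}$, all available levels satisfy
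$$|Z_j-\tau_j^2|\le\tau_j^2/4+C_3\sqrt{k_j}/m .$$
Put $\hat\tau_j^2=\frac45(Z_j-C_3\sqrt{k_j}/m)_+$. On this event,
$$\hat\tau_j\le\tau_j,\qquad\text{and}\qquad \hat\tau_j\ge\tau_j/2\ \text{ whenever }\ \tau_j^2\ge\ell^6\sqrt{k_j}/n.\tag{16}$$
As before, the exceptional event is negligible.

*Step 3: selecting a level.* Let $\hat J$ be the largest available $j$ for which either $k_j\le n^{\kappa(\beta_+)}$, or some $\beta'\in I$ satisfies
$$\hat\tau_j>C_2k_j^{-\beta'/d}\qquad\text{and}\qquad k_j\le n^{\kappa(\beta')}.$$
Weight the controls by a fresh copy of $\hat g_{\hat J}$.

Suppose that $g\in\mathcal H^\beta$. By (14) and (16), any $\beta'$ in the last display exceeds $\beta$. Hence $k_{\hat J}\le n^{\kappa(\beta)}$. We claim that for each $j>\hat J$ there is $\beta'\in[\beta,\beta_+]$ with
$$\tau_j\le\ell^3k_j^{-\beta'/d},\qquad k_j\ge n^{\kappa(\beta')}/\ell^5.\tag{17}$$

If $j$ is unavailable, take $\beta'=\beta$. If $j$ is available, then $k_j>n^{\kappa(\beta_+)}$. In that case we can take $\beta'=\beta_+$ when $\tau_j\le\ell^3k_j^{-\beta_+/d}$.

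Otherwise define $\beta'\in[\beta,\beta_+]$ by $\tau_j=\ell^3k_j^{-\beta'/d}$. Suppose that $k_j\le n^{\kappa(\beta')}$. Then $\kappa(\beta')>\kappa(\beta_+)$, so (4) gives $k_j\le n^{2d/(d+4\beta')}$. This means that $\tau_j^2\ge\ell^6\sqrt{k_j}/n$. By (16), level $j$ then meets the selection criterion, contrary to $j>\hat J$. This proves (17).

By (17), the lower limit in (4) and monotonicity of $\kappa$,
$$\tau_j^2\le\ell^Cn^{-2\beta'\kappa(\beta')/d}\le\ell^Cn^{\kappa(\beta)-1},\qquad k_j^{-\alpha/d}\tau_j\le\ell^Cn^{-(\alpha+\beta')\kappa(\beta')/d}.$$
By (14), the levels beyond $C\ell$ contribute $O(1/n)$ in total. Summing the others bounds the approximation error of the weights and the bias of the estimator as required by (5).

Finally, condition on $\hat J$. By (15), the stochastic weight error is at most $Ck_{\hat J}/m$. The variance of the estimator is at most $C/m+Ck_{\hat J}/(mn)$. Since $k_{\hat J}\le n^{\kappa(\beta)}$, the exponents in (5) are attained. ∎

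### S4 Proofs of Corollaries 2 and 3

For Corollary 2, take $I=\{\beta\}$. The profiles are the numbers $\kappa\in[d/(d+2\beta),2]$. They give $v=1-\kappa$ and $\rho=\min\{1,2-\kappa,2s\kappa/d\}$. The three parts correspond to
$$\kappa=\frac d{d+2\beta},\qquad \kappa=\frac d{2s},\qquad \kappa=\frac{2d}{d+2s}.$$
In the first, $2s/(d+2\beta)\ge1$ if $\alpha\ge d/2$. If $\alpha<d/2$, it is strictly below both $1$ and $4s/(d+2s)$.

For Corollary 3, attaining $\rho^*(\alpha,\beta)$ with $s\le d/2$ forces $\kappa(\beta)=2d/(d+2s)$. The bound $2-\kappa(\beta)=\rho^*(\alpha,\beta)$ then applies to every $\alpha'$. If $\beta>\alpha$, then $\kappa(\beta)>2d/(d+4\beta)$. By (4), $\kappa$ is then constant on $[\beta,\beta_+]$. This proves part 1 and the necessity in part 2.

If $\beta_+\le\alpha$, the function $\kappa(\beta)=2d/(d+2\alpha+2\beta)$ is a profile. For it, the bound on $\rho(\alpha,\beta)$ in (5) equals $\rho^*(\alpha,\beta)$. ∎

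### S5 Proof of Theorem 3

For a finite set $F$ and $0<r\le1$, mollify the indicator of its $r/2$-neighborhood. This gives a function $\chi_{F,r}$ with values in $[0,1]$ that equals one on $F$ and vanishes at distance more than $r$ from $F$. It satisfies $\|\chi_{F,r}\|_{\mathcal H^t}\le Cr^{-t}$.

**Part 1.** Take $g=1$, let $F$ be the set of controls, and let $r=cn^{-1/d}$ with $c$ small. The function $1-\chi_{F,r}$ vanishes at every control. Its expected average over the treated sample is at least $1/2$. Hence $D_t\ge cr^t$.

**Part 2.** The case $\kappa=1$ is part 1. Otherwise fix $1<\theta<\kappa$ and an isotropic block of size $k\asymp n^\theta$. With independent fair signs, put
$$h=k^{-1/2}\sum_{\lambda\in B}\epsilon_\lambda\psi_\lambda,\qquad g=1+\tau h,\qquad \mu=\tau'h,$$
where $\tau=k^{-\beta/d}/\ell$ and $\tau'=k^{-\alpha/d}/\ell$. The target is $\tau\tau'$, and the assumed risk is $o((\tau\tau')^2)$. Therefore $\bar h=\mathbb E(h\mid T)$ satisfies
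$$\mathbb E\langle W,\bar h\rangle_n\ge\tau/2.$$

Let $N_\lambda$ count the treated units in the support of $\psi_\lambda$. The likelihood factors over $\lambda$, and the posterior log odds of $\epsilon_\lambda$ are at most $C\tau N_\lambda$ in absolute value. So $|\bar h|\le C\tau N_\lambda$ on that support. Also $\max_\lambda N_\lambda\le\ell^2$ outside an event of probability $e^{-c\ell^2}$. That event is negligible because the weights have total mass one.

Let $F$ be the set of controls that share a support with a treated unit. It follows that
$$\mathbb E\,\frac1n\sum_{U_i\in F}W_i\ge c\ell^{-2}.$$

Choose $r^d=k/(n^2\ell^3)$. A given treated unit is within $r$ of $F$ with probability at most
$$Cn^2r^d/k+Cn/k=O(\ell^{-3}).$$
The first term counts controls matched to another treated unit, and the second counts controls matched to this one. Since the weights are nonnegative, testing with $\chi_{F,r}$ gives $\sup D_t\ge cr^t\ell^{-2}$. Now let $\theta$ increase to $\kappa$.

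**Part 3.** Let $\hat g$ be the histogram of the treated sample on $k\asymp n^\kappa$ dyadic cubes, with $k\ge n$. Put $m=n^2/k$ and $n'=\lfloor n/2\rfloor$. Consider the weighted measure
$$\hat\nu=\frac1{n'}\sum_{i\le n'}\hat g(U_i)\delta_{U_i}.$$
Since $\sup_u\mathbb E\hat g(u)^2\le Ck/n$, every fixed $h$ satisfies
$$\mathbb E\Big(\hat\nu(h)-\int h\hat g\Big)^2\le C\|h\|^2/m.\tag{18}$$
The noise term is at most $C/m$, and $\operatorname{Var}\int\mu\hat g\le C/n$. The bias is the inner product of the two histogram approximation errors, so it is $O(k^{-s/d})$. The risk is thus $O(k^{-2s/d}+1/m)$. This is $O(k^{-2s/d})$, because $\kappa\le2d/(d+2s)$.

Let $\Delta$ be $\hat\nu$ minus the empirical measure of the treated sample. Its total variation has mean at most 2. For a dyadic cube $Q$ of volume at least $1/k$, (18) gives $\mathbb E\Delta(Q)^2\le C|Q|/m$. Approximate a test function by constants on successive dyadic partitions, up to a level $J$ with $2^{Jd}\asymp m$ and $2^{Jd}\le k$. This gives
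$$D_t\le C\sum_{j\le J}2^{-jt}2^{jd/2}m^{-1/2}+C2^{-Jt}\le Cm^{-t/d}.$$

Normalize $\hat\nu$ if its mass is at least $1/2$, and use equal weights otherwise. This changes the measure by at most $3|\hat\nu(1)-1|$ in total variation, a quantity with second moment $O(1/m)$. The noise term remains $O(1/m)$. Both bounds therefore hold for a nonnegative rule.

For the signed rule, return to $\hat\nu$ and take a dyadic partition into $\asymp n/\ell^2$ cubes. In each cube $Q$, spread the mass $-\Delta(Q)$ equally over the controls with $i>n'$, if there are any.

This subtracts $\hat\nu(\tilde h)-\int\tilde h\hat g$ from the estimator, where $\tilde h$ is the regressogram of those controls, set to zero on empty cubes. The function $\tilde h$ is independent of $(\hat\nu,\hat g)$, and $\mathbb E\|\tilde h\|^2\le C$. By (18), the order of the risk is unchanged.

Some cube is empty with probability at most $e^{-c\ell^2}$, independently of $\Delta$. Otherwise the corrected difference has mass zero on every cube. Its total variation is at most twice that of $\Delta$. Hence $D_t\le C(\ell^2/n)^{t/d}$. ∎

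## References

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Ben-Michael, E., Feller, A., Hirshberg, D. A. and Zubizarreta, J. R. (2021). The balancing act in causal inference. arXiv:2110.14831.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

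Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* 24.

Goldstein, L. and Messer, K. (1992). Optimal plug-in estimators for nonparametric functional estimation. *Ann. Statist.* 20.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis* 20.

Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* 71.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *J. Mach. Learn. Res.* 21.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

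Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, L., Mukherjee, R., Robins, J. M. and Tchetgen Tchetgen, E. (2021). Adaptive estimation of nonparametric functionals. *J. Mach. Learn. Res.* 22.

Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* 23.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

McGrath, S. and Mukherjee, R. (2022). Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Orlitsky, A. and Suresh, A. T. (2015). Competitive distribution estimation: why is Good–Turing good. *NeurIPS*.

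Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Rubin, D. B. (2008). For objective causal inference, design trumps analysis. *Ann. Appl. Stat.* 2.

Valiant, G. and Valiant, P. (2016). Instance optimal learning of discrete distributions. *STOC*.

Yu, R. and Wang, S. (2020). Treatment effects estimation by uniform transformer. arXiv:2008.03738.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *J. Amer. Statist. Assoc.* 110.
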